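\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Sharp Approximation Rate of KME-CLIP\\ under Lipschitz Latent Structure}
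\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KME-CLIP scores an image--text pair by the logarithm of a Gaussian kernel inner product between two positively weighted sets of $m$ points in $\R^d$. Its contrastive loss is known to approach the optimal value as $m$ grows, provided that the modalities are conditionally independent given a latent variable and have Lipschitz conditional density ratios. We determine the rate. Under these assumptions alone, the worst-case excess loss has exact order $(md\log m)^{-1}$ for $14\le d\le m^{1-\kappa}$, for any fixed $\kappa\in(0,1)$. If the latent space has covering dimension $s$, the exact order is $(md\log m)^{-1-2/s}$. The exponent increases continuously to $1+4/s$ as small values of the density ratio are made rarer. For every $2\le d\le m$, our upper and lower bounds agree up to a logarithmic factor.
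\end{abstract}

\section{Introduction}

The population loss of CLIP \citep{radford} is minimized by the pointwise mutual information (PMI) of the two modalities \citep{oord,zhang}. A similarity function can therefore be judged by how close it comes to this minimum with embeddings of a given size.

\citet{yoshida} observed that $\exp(\mathrm{PMI})$ is an $L^2$ inner product when the modalities are conditionally independent given a latent variable. They proposed KME-CLIP, which models this inner product by kernel mean embeddings of positively weighted point sets. Their main guarantee is that the excess loss tends to zero as the point sets grow. It holds even when the joint density vanishes on some pairs.

That guarantee does not say how many points are needed. For a latent space of dimension $s$, its proof gives an excess loss of $O(m^{-1/(2s)}\log m)$ with $m$ points. This bound degenerates as $s$ grows, does not improve with the embedding dimension $d$, and comes with no lower bound.

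In this paper, we find the exact worst-case order of the excess loss in $m$ and $d$. We make three contributions.
\begin{enumerate}
\item We prove that the excess loss is $O((md\log m)^{-\alpha})$, where $\alpha=1+2(1+\gamma)/s$ and $\gamma\in[0,1]$ measures how rarely the density ratio is small (Section~\ref{sec:upper}). With no assumption beyond those of \citet{yoshida}, we get $\alpha=1$.
\item We show that $m$ points in $\R^d$ can represent a positive sum of order $md\log m$ rectangles, exactly on all but a negligible set of pairs. The main step is to construct a set of $M$ points in the plane whose random subsets split into $O(M/\log M)$ line sections (Section~\ref{sec:steps}).
\item We prove a lower bound that matches the upper bound, including the logarithm, for all encoders, weights and bandwidths (Section~\ref{sec:lower}).
\end{enumerate}

\section{Preliminaries}

\subsection{Contrastive loss and pointwise mutual information}

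Let $(X,Y)$ have law $P$ on $\X\times\Y$, with joint density $p(x,y)$ and marginal densities $p(x)$ and $p(y)$. We write
\[
K(x,y):=\frac{p(x,y)}{p(x)p(y)}=\exp(\mathrm{PMI}(x,y)),
\]
and $\E_\otimes$ for expectation under the product of the marginals. The population contrastive loss of the similarity $\log h$ is
\[
\mathcal L(h):=-\E_{p(x,y)}\log h+\tfrac12\E_{p(x)}\log\E_{p(y)}h+\tfrac12\E_{p(y)}\log\E_{p(x)}h .
\]
Its infimum is $-I(X;Y)$. Let $p_h(y|x)\propto p(y)h(x,y)$ and $p_h(x|y)\propto p(x)h(x,y)$. The excess loss is
\begin{equation}\label{eq:excess}
\Ex(h):=\mathcal L(h)+I(X;Y)
=\tfrac12\E_{p(x)}\KL\big(p(\cdot|x)\,\|\,p_h(\cdot|x)\big)
+\tfrac12\E_{p(y)}\KL\big(p(\cdot|y)\,\|\,p_h(\cdot|y)\big).
\end{equation}

\subsection{The KME-CLIP similarity}

Let $\KK_{m,d}$ be the set of functions
\[
h(x,y)=\sum_{i=1}^m\sum_{j=1}^m w_i^\X(x)\,w_j^\Y(y)\exp\Big(-\frac{\|f_i^\X(x)-f_j^\Y(y)\|^2}{2\sigma^2}\Big).
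\]
Here $\sigma>0$, the encoders are measurable maps into the unit sphere of $\R^d$, and the weights are positive measurable functions with bounded logarithms. The KME-CLIP similarity is $\log h$. We study
\[
\Ex_{m,d}(P):=\inf_{h\in\KK_{m,d}}\Ex(h).
\]
We write $\overline{\KK}_{m,d}$ for the closure of $\KK_{m,d}$ under uniform convergence.

\subsection{Data model}

Our first assumption restates Assumptions 1--3 of \citet{yoshida}, with the latent metric rescaled.

\begin{assumption}[Lipschitz latent structure]\label{as:lip}
The variables $X$ and $Y$ are conditionally independent given a variable $Z$ with law $\rho$ on a compact metric space $\Z$ of diameter at most $1$. For all $x$ and $y$, the functions $a^x(z):=p(x|z)/p(x)$ and $b^y(z):=p(y|z)/p(y)$ are $L$-Lipschitz.
\end{assumption}

It follows that $K(x,y)=\int a^xb^y\dd\rho$. Since $\int a^x\dd\rho=\int b^y\dd\rho=1$, we also have $0\le a^x,b^y\le1+L$. The next two assumptions are optional, because each is empty for one value of its parameter.

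\begin{assumption}[Latent dimension $s\in(0,\infty\rbrack$]\label{as:dim}
If $s<\infty$, then for each $r\in(0,1]$ the space $\Z$ is covered by at most $Ar^{-s}$ closed balls of radius $r$. If $s=\infty$, nothing is assumed.
\end{assumption}

\begin{assumption}[Small ratios, $0\le\gamma\le1$]\label{as:small}
If $\gamma>0$, then $\E_\otimes K^{-\gamma}\le B$. If $\gamma=0$, nothing is assumed; in particular, $K$ may vanish.
\end{assumption}

Let $\mathcal P_{s,\gamma}$ be the class of laws satisfying Assumptions \ref{as:lip}--\ref{as:small}, and put
\[
\alpha:=1+\frac{2(1+\gamma)}{s},\qquad\text{with }1/\infty:=0.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $s,\gamma,L,A,B$ and on the parameter $\kappa$ introduced below.

\section{Proposed construction}

\subsection{Key insight: one point can carry $d\log m$ rectangles}

A \emph{rectangle sum} with $n$ terms is a function $\sum_{i\le n}c_i\one_{\X_i}(x)\one_{\Y_i}(y)$, where $c_i>0$ and the sets $\X_i,\Y_i$ are measurable. We first approximate $K$ by a rectangle sum, and then store that sum in point sets.

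For the first step, we partition $\Z$ into cells of diameter $q\approx n^{-1/s}$ and subtract from $a^x$ and $b^y$ their infima on each cell. All resulting terms are nonnegative. The product of the two remainders is only $O(q^2)$, so estimating its integral from $n$ samples gives variance $O(Kq^2/n)$. The factor $K$ in this variance is what controls the loss near zeros of the joint density.

For the second step, we place the rectangles in a square array. Each image point describes part of a row, and each text point describes part of a column. As the bandwidth shrinks, the kernel between them tests whether the two parts meet. We label the positions within a row or column by points of the plane, so that a part lying on a line is described by a bounded number of coordinates. With suitable labels, one line covers about $\log m$ positions on average. A point of $\R^d$ has room for about $d$ lines.

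\subsection{Comparison with the existing guarantee}

The proof of Theorem 4 in \citet{yoshida} assigns one fixed location to each latent cell. With $m$ cells it approximates $K$ uniformly within $\epsilon=O(m^{-1/s})$. Their Theorem 3 converts this into an excess loss of $O(\sqrt\epsilon\log(1/\epsilon))$. Their Theorem 5 gives an $O(m^{-1/2})$ discretization error, but its constant involves a weight function that depends on the target accuracy. Table~\ref{tab} compares the outcomes.

\begin{table}[h]
\centering
\caption{Worst-case excess loss for $14\le d\le m^{1-\kappa}$. The rates in the middle column are read off from the proofs of \citet{yoshida}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Conditions & \citet{yoshida} & Theorem~\ref{thm:main}\\
\midrule
Assumption~\ref{as:lip} only & tends to $0$ for each $P$ & $\Theta((md\log m)^{-1})$\\
Latent dimension $s$ & $O(m^{-1/(2s)}\log m)$ & $\Theta((md\log m)^{-1-2/s})$\\
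Latent dimension $s$, $\E_\otimes K^{-1}\le B$ & $O(m^{-1/(2s)}\log m)$ & $\Theta((md\log m)^{-1-4/s})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}\label{sec:theory}

Our main result is the following.

\begin{theorem}[Sharp rate]\label{thm:main}
Let $L\ge3$, $A,B\ge4$ and $\kappa\in(0,1)$. For all $m$ and $d$ with $14\le d\le m^{1-\kappa}$,
\[
c\,(md\log m)^{-\alpha}\le\sup_{P\in\mathcal P_{s,\gamma}}\Ex_{m,d}(P)\le C\,(md\log m)^{-\alpha}.
\]
\end{theorem}

It follows at once from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\subsection{Approximation guarantee for KME-CLIP}\label{sec:upper}

The upper bounds hold for all values of $L$, $A$ and $B$. They are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $P\in\mathcal P_{s,\gamma}$.
\begin{enumerate}
\item[(a)] For all $m\ge1$ and $d\ge2$, we have $\Ex_{m,d}(P)\le C(m\min\{m,d\})^{-\alpha}$.
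\item[(b)] If $14\le d\le m^{1-\kappa}$, then $\Ex_{m,d}(P)\le C(md\log m)^{-\alpha}$.
\end{enumerate}
\end{theorem}

Part (a) already gives $O(1/m)$ with points on the unit circle, uniformly over all compact latent spaces.

\subsection{Steps of the construction}\label{sec:steps}

We measure errors by $\chi(h):=\E_\otimes[(K-h)^2/h]$. This quantity bounds the excess loss (Lemma~\ref{lem:chi}).

\paragraph{Approximation by rectangles.}
The first step produces the exponent $\alpha$. The proof is in Appendix~\ref{app:rect}.

\begin{proposition}\label{prop:rect}
Let $P\in\mathcal P_{s,\gamma}$ and $n\ge2$. There are a number $\eta\in[n^{-1-2/s}/4,\,1]$ and a rectangle sum $h_0\le C$ with at most $Cn$ terms and at most $C\log n$ distinct coefficients, such that
\[
\chi(\eta+h_0)\le Cn^{-\alpha}.
\]
\end{proposition}

\paragraph{Partition of a random set into lines.}
The second step produces the logarithm. A \emph{section} of a finite set $U\subset\R^2$ is the intersection of $U$ with a line. Every singleton is a section. For $F\subset U$, let $\tau_k(F)$ be the least number of pairwise disjoint sections of $U$, each of size at most $k$, whose union is $F$. A random subset of $U$ is \emph{exchangeable} if its law is invariant under permutations of $U$. The proof of the next statement is in Appendix~\ref{app:lines}.

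\begin{proposition}\label{prop:lines}
There is an absolute constant $C_1\ge1$ with the following property. For every integer $k\ge2$, there is a set $U\subset\R^2$ of size $M\in[2^k,2^{C_1k}]$ such that every exchangeable random set $F\subset U$ satisfies
\[
\PP\big(\tau_k(F)>C_1M/k\big)\le(M+1)e^{-2M/k^4}.
\]
\end{proposition}

\paragraph{Realization of rectangles by point sets.}
The last step stores a rectangle sum in two point sets. The proof is in Appendix~\ref{app:real}.

\begin{proposition}\label{prop:real}
Let $h_0$ be a rectangle sum with $n$ terms and $n_w\ge1$ distinct coefficients, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $n+1\le m\min\{m,d\}/10$, then $\eta+h_0\in\overline\KK_{m,d}$.
\item[(b)] Let $k$ and $M$ be as in Proposition~\ref{prop:lines}, and let $D\ge1$ be an integer. Suppose that
\[
d\ge12D+2,\qquad m\ge2C_1\Big(\frac{n}{Dk}+n_wDM^2\Big).
\]
Then there is $h\in\overline\KK_{m,d}$ with $\eta\le h\le\eta+h_0$ such that $h=\eta+h_0$ outside a set of measure at most $2mD(M+1)e^{-2M/k^4}$ under the product of the marginals.
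\end{enumerate}
\end{proposition}

\subsection{Limitation of KME-CLIP}\label{sec:lower}

No choice of encoders, weights or bandwidth improves the rate. We prove this in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L\ge3$ and $A,B\ge4$. For all $m,d\ge1$, there is a law $P\in\mathcal P_{s,\gamma}$ on a finite set such that
\[
\Ex_{m,d}(P)\ge c\,(md\log(2md))^{-\alpha}.
\]
This remains true if the points may lie anywhere in $\R^d$. For $\gamma=1$, the law can be chosen with $K\ge1/4$.
\end{theorem}

\begin{remark}[Effect of small ratios]
The last sentence of the theorem shows that the exponent stops at $1+4/s$, even when the PMI is bounded. Allowing the PMI to be arbitrarily negative therefore lowers the exponent by exactly $2/s$.
\end{remark}

\section{Related Work}

\paragraph{Approximation of PMI.}
The closest work is \citet{yoshida}, from which we take the model, Assumption~\ref{as:lip} and the inner product formula for $K$. \citet{uesaka} introduced weighted point sets with signed weights and no outer logarithm. For inner product similarities, \citet{stuart} prove universal approximation. \citet{li} bound the excess loss by the spectral tail of a continuous PMI on a compact domain, and give neural network rates for a H\"older PMI. Those rates concern a different similarity and exclude zeros of the joint density.

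\paragraph{Sampling and multilevel approximation.}
Approximating an integral representation by sampling is Maurey's method \citep{pisier}. \citet{makovoz} improved its rate using covering numbers, and \citet{libarron} obtained $O(1/m)$ bounds for mixtures in KL divergence under bounded density ratios. \citet{tosh} sampled latent variables to factorize the density ratio in contrastive learning. Assigning different precisions to different scales is the idea of multilevel Monte Carlo \citep{giles}. Proposition~\ref{prop:rect} combines these ideas with a decomposition that keeps every term nonnegative.

\paragraph{Lines and hypergraph matchings.}
Saving a logarithmic factor by encoding blocks of bits goes back to \citet{lupanov}. Generic planar projections of high-dimensional grids were used for $\varepsilon$-net lower bounds by \citet{alon} and \citet{balogh}, and \citet{hoshen} recently obtained the optimal order for that problem. We need a disjoint partition of a random subset into lines, which is a different requirement. Our packing argument is a weighted form of the semi-random method \citep{rodl,kahn}; see \citet{abkv} for hypergraphs of growing uniformity.

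\paragraph{Other related work.}
Counting sign patterns is a classical route to lower bounds in approximation \citep{warren} and in matrix representation \citep{afr}. \citet{jayaram} and \citet{agarwal} separate multi-vector from single-vector embeddings for late-interaction retrieval scores. Their results do not concern the contrastive loss.

\section{Conclusion}

We have shown that the worst-case excess loss of KME-CLIP has order $(md\log m)^{-\alpha}$ with $\alpha=1+2(1+\gamma)/s$, whenever $14\le d\le m^{1-\kappa}$. In this range, the number of points and the embedding dimension can be traded against each other at a constant cost.

A factor $(\log m)^\alpha$ separates our bounds for the remaining dimensions $2\le d\le m$, and we do not determine the rate for $d\gg m$. Like the guarantee they sharpen, our results allow arbitrary encoders and small bandwidths. The constants in the logarithmic gain are large, and we make no claim that training finds these embeddings.

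\appendix

\section{Proof of auxiliary results}

\subsection{From density ratio error to excess loss}

\begin{lemma}\label{lem:chi}
Under Assumption~\ref{as:lip}, if $h\in\overline\KK_{m,d}$ and $\inf h>0$, then $\Ex_{m,d}(P)\le\chi(h)$.
\end{lemma}

\begin{proof}
First let $h\in\KK_{m,d}$. We use $\log t\le t-1$ twice, together with $\E_\otimes K=1$:
\[
\Ex(h)\le\E_\otimes\Big[K\log\frac Kh\Big]+\E_\otimes h-1
\le\E_\otimes\Big[\frac{K^2}h-2K+h\Big]=\chi(h).
\]
Since $K$ is bounded, $\chi$ is continuous under uniform convergence at every bounded $h$ with $\inf h>0$.
\end{proof}

\subsection{Sums of exponentials}

Let $\GG_{m,r}$ be the set of functions
\begin{equation}\label{eq:G}
\sum_{i,j\le m}\exp\big(\lambda_i(x)+\lambda'_j(y)+\ip{u_i(x),v_j(y)}\big),
\end{equation}
where the real functions $\lambda_i,\lambda_j'$ and the $\R^r$-valued functions $u_i,v_j$ are bounded and measurable. Expanding the squared distance shows that $\KK_{m,d}\subset\GG_{m,d}$. On finite sets, this inclusion also holds for points outside the unit sphere. The converse costs one dimension.

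\begin{lemma}\label{lem:sphere}
If $m'\le m$ and $r\le d-1$, then $\GG_{m',r}\subset\overline\KK_{m,d}$.
\end{lemma}

\begin{proof}
We may assume $r=d-1$ by appending zeros. We may assume $m'=m$ by adding points whose weights tend to zero. For large $\Lambda$, put $\phi(u)=(u,\sqrt{\Lambda^2-\|u\|^2})/\Lambda$, which lies on the unit sphere, and take $\sigma=1/\Lambda$. As $\Lambda\to\infty$, we have $\|\phi(u)-\phi(v)\|^2/\sigma^2\to\|u-v\|^2$ uniformly on bounded sets. Use the points $\phi(u_i)$ and $\phi(v_j)$ with the weights $\exp(\lambda_i+\|u_i\|^2/2)$ and $\exp(\lambda_j'+\|v_j\|^2/2)$. The resulting functions converge uniformly to \eqref{eq:G}.
\end{proof}

\subsection{Packing lines in a random subset of a grid}

A \emph{$p$-random} subset contains each point independently with probability $p$. We write $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{lem:pack}
Let $k\ge2$ be an integer and $p_0\in(0,1]$. There is a set $G\subset\R^2$ with
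\[
2^k\le|G|\le(e/p_0)^{Ck},
\]
where $C$ is absolute, that has the following property. For every $p\in[p_0,1]$, a maximum family of disjoint $k$-point sections of $G$ contained in a $p$-random subset $F$ covers at least $p|G|/800$ points in expectation.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. For a large constant $C_0$, let
\[
V=\lceil(C_0/p_0)^{4k}\rceil,\qquad N=kV,\qquad G=[k]\times[2N].
\]
The bounds on $|G|$ hold, and
\begin{equation}\label{eq:V}
Vp^{2k}\ge C_0^{2k}\sqrt V .
\end{equation}
In this proof, a \emph{line} is one of the $NV$ sections $\{(t,w+tv):t\in[k]\}$ with $w\in[N]$ and $v\in[V]$. Two distinct lines share at most one point, and each point lies on at most $V$ lines. For weights $\omega_i$ on the lines, we write $W_i=\sum_\ell\omega_i(\ell)$ and call $\omega_i(u)=\sum_{\ell\ni u}\omega_i(\ell)$ the load of the point $u$.

\paragraph{Initial weights.}
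Put $\omega_0(\ell)=\one[\ell\subset F]/(Vp^{k-1})$, so that $\E W_0=pN$. At most $kNV^2$ ordered pairs of lines intersect, and hence $\Var W_0\le kNp^{2-2k}$. Chebyshev's inequality gives
\begin{equation}\label{eq:f1}
\PP(W_0<3pN/4)\le16/(Vp^{2k}).
\end{equation}
The lines through a point $u$ are disjoint away from $u$. So $Vp^{k-1}\omega_0(u)$ is stochastically dominated by a binomial variable with parameters $V$ and $p^{k-1}$. Chernoff's bound gives
\begin{equation}\label{eq:f2}
\PP(\omega_0(u)>2)\le\exp(-Vp^{k-1}/3).
\end{equation}
We now fix $F$ such that $W_0\ge3pN/4$ and all loads are at most $2$.

\paragraph{The process.}
Let $T=\lfloor pN/100\rfloor$. Call $\omega_i$ \emph{regular} if $W_i\ge pN/2$ and all loads are at most $3$. For $i=0,\dots,T-1$, we proceed as follows. If $\omega_i$ is not regular, set $\omega_{i+1}=\omega_i$. Otherwise, draw a line $\ell_i$ from the distribution $\omega_i/W_i$ and set
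\[
\omega_{i+1}(\ell)=\omega_i(\ell)\,\frac{\one[\ell\cap\ell_i=\emptyset]}{1-\pi_i(\ell)},
\]
where $\pi_i(\ell)$ is the conditional probability that $\ell_i$ meets $\ell$. Regularity gives
\[
\pi_i(\ell)\le3k/W_i\le\pi:=6/(pV)\le1/2 .
\]
Each $\omega_i(\ell)$ is a martingale, and it is at most $e^{2\pi T}/(Vp^{k-1})\le2^k/(Vp^k)$. The lines drawn are pairwise disjoint and contained in $F$.

\paragraph{The total weight.}
At a regular step, $W_i\le3|G|/k=6N$. The martingale $W_i$ thus increases by at most $2\pi W_i\le72k/p$ and decreases by at most $3k$. By Azuma's inequality,
\begin{equation}\label{eq:f3}
\PP(W_T<pN/2)\le\exp(-cVp^4/k).
\end{equation}

\paragraph{The loads.}
Fix $u$. Put $\Delta_i=(\omega_{i+1}(u)-\omega_i(u))\one[u\notin\ell_i]$ at regular steps and $\Delta_i=0$ at the other steps. If $u\in\ell_i$, the load drops to zero. Therefore $\omega_{i+1}(u)-\omega_i(u)\le\Delta_i$. Since the load is a martingale, the conditional mean of $\Delta_i$ at a regular step is
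\[
\omega_i(u)^2/W_i\le18/(pN).
\]
These means sum to at most $0.18$. If $u\notin\ell_i$, at most $k$ lines through $u$ meet $\ell_i$, so
\[
-k2^k/(Vp^k)\le\Delta_i\le6\pi .
\]
The event $\omega_T(u)>3$ forces the centered sum of the $\Delta_i$ to exceed $0.8$. Azuma's inequality, with $T\le kV$, gives
\begin{equation}\label{eq:f4}
\PP(\omega_T(u)>3)\le\exp\big(-cVp^{2k}/(k^34^k)\big).
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:V}, if $C_0$ is large, then \eqref{eq:f1} is at most $1/4$ and each of \eqref{eq:f2}--\eqref{eq:f4} is at most $e^{-\sqrt V}$. There are $4k^2V+1$ events of the latter kinds, so their total probability is at most $1/4$. Thus $\omega_T$ is regular with probability at least $1/2$. In that case the process never stopped, and it drew $T\ge pN/200$ disjoint lines. These lines cover at least $p|G|/400$ points.
\end{proof}

\section{Proof of results in Section~\ref{sec:theory}}

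\subsection{Proof of Proposition~\ref{prop:rect}}\label{app:rect}

Let $J=\lceil s^{-1}\log_2n\rceil$, so that $J=0$ when $s=\infty$. Put $q=2^{-J}$ and $\eta=q^2/n$. Then $n^{-1/s}/2\le q\le n^{-1/s}$.

\paragraph{Nested partitions.}
For $1\le j\le J$, choose a $2^{-j}$-net $N_j$ of $\Z$ with at most $A2^{js}$ points. Let $N_0$ be a single point. Map $z\in\Z$ to a nearest point of $N_J$, map that point to a nearest point of $N_{J-1}$, and so on, breaking ties by a fixed order. Let $\Pi_j$ be the partition of $\Z$ into the fibers of the resulting map to $N_j$. These Borel partitions are nested, and the cells of $\Pi_j$ have diameter at most $4\cdot2^{-j}$.

\paragraph{A nonnegative decomposition.}
We drop the superscripts $x$ and $y$. Let $a_{-1}=a$. For $j\ge0$, let $a_j(z)$ be $a(z)$ minus the infimum of $a$ over the cell of $\Pi_j$ containing $z$. The infima can be taken over countable dense sets, so they are measurable in $x$. Define $b_j$ in the same way.

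Let $\Gamma$ be the least power of two with $\Gamma\ge8(1+L)$. For $0\le j\le J$, we have $0\le a_j\le a_{j-1}\le\Gamma2^{-j}$, and $a_{j-1}-a_j$ is constant on the cells of $\Pi_j$. The same holds for $b$. Telescoping gives
\[
ab=\sum_{j=0}^J\big[(a_{j-1}-a_j)\,b_{j-1}+a_j\,(b_{j-1}-b_j)\big]+a_Jb_J .
\]
Integrate either product in the bracket over a cell $S\in\Pi_j$. One factor is constant on $S$, so the integral equals $\Gamma^24^{-j}\rho(S)f(x)g(y)$ for some functions $f,g$ with values in $[0,1]$. Let $\nu$ index these integrals, of which there are at most $Cn$. Let $t_\nu$ be the least nonnegative integer with $\mu_\nu:=\eta2^{t_\nu}\ge\Gamma^24^{-j}\rho(S)$. After rescaling $f$, we obtain
\begin{equation}\label{eq:decomp}
K(x,y)=\sum_\nu\mu_\nu f_\nu(x)g_\nu(y)+\int a_J^xb_J^y\dd\rho,\qquad0\le f_\nu,g_\nu\le1 .
\end{equation}

\paragraph{Rounding and sampling.}
Below, all variables $\zeta$ are independent and uniform on $[0,1)$. Put $\epsilon_\nu=2^{-t_\nu}$ and
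\[
\hat f_\nu=\epsilon_\nu\lfloor f_\nu/\epsilon_\nu+\zeta_\nu\rfloor,\qquad
\hat g_\nu=\epsilon_\nu\lfloor g_\nu/\epsilon_\nu+\zeta'_\nu\rfloor .
\]
Then $\hat f_\nu\in[0,1]$, $\E\hat f_\nu=f_\nu$, $|\hat f_\nu-f_\nu|\le\epsilon_\nu$ and $\Var\hat f_\nu\le\epsilon_\nu f_\nu$, and likewise for $\hat g_\nu$. Hence $\mu_\nu\hat f_\nu\hat g_\nu$ has mean $\mu_\nu f_\nu g_\nu$ and deviates from it by at most $2\eta$. Its variance is at most
\[
\mu_\nu^2\epsilon_\nu f_\nu g_\nu(f_\nu+g_\nu+\epsilon_\nu)\le3\eta\,\mu_\nu f_\nu g_\nu .
\]
Expanding $\hat f_\nu$ and $\hat g_\nu$ in binary writes this term as a rectangle sum with $(t_\nu+1)^2$ terms. Its coefficients are $\eta2^i$ with integers $|i|\le t_\nu\le C\log n$.

We replace the integral in \eqref{eq:decomp} by the unbiased estimate
\[
\sum_{i=1}^n\Gamma^2\eta\;\one\big[a_J^x(Z_i)>\Gamma q\zeta''_i\big]\;\one\big[b_J^y(Z_i)>\Gamma q\zeta'''_i\big],
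\]
where the $Z_i\sim\rho$ are independent of each other and of the variables $\zeta$. Let $\hat K$ be the sum of all the random terms. It is a rectangle sum with at most $C\log n$ distinct coefficients.

\paragraph{Number of terms.}
If $s=\infty$, then $\hat K$ has $n+O(\log^2n)$ terms. If $s<\infty$, put $\theta=s/(2s+4)$. We have
\[
(t_\nu+1)^2\le C\big(1+(4^{J-j}n\rho(S))^\theta\big),\qquad
\sum_{S\in\Pi_j}\rho(S)^\theta\le|\Pi_j|^{1-\theta},\qquad
|\Pi_j|\le Cn2^{-(J-j)s}.
\]
Since $2\theta-s(1-\theta)=-s/2$, it follows that
\[
\sum_\nu(t_\nu+1)^2\le Cn\sum_{i\ge0}\big(2^{-is}+2^{-is/2}\big)\le Cn .
\]

\paragraph{The error.}
Fix $(x,y)$ and let $\Delta=\hat K-K$. This is a sum of at most $Cn$ independent centered variables, each bounded by $C\eta$. In particular, $\hat K\le K+Cn\eta\le C$. Their variances sum to at most $C\eta K$, and also to at most $Cn\eta^2=C\eta q^2$. With $v=\eta\min\{K,q^2\}$, we get
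\[
\E\Delta^2\le Cv,\qquad\E\Delta^4\le C(v^2+\eta^2v)\le Cv\eta(K+\eta).
\]
Let $h=\eta+\hat K\ge\eta$. If $h<(K+\eta)/2$, then $|\Delta|>(K+\eta)/2$ and $|K-h|\le K+\eta$. Treating this case and its complement separately gives
\[
\frac{(K-h)^2}{h}\le\frac{4(\Delta^2+\eta^2)}{K+\eta}+\frac{16\Delta^4}{\eta(K+\eta)^2}.
\]
Using $\eta\le q^2$, we conclude that
\[
\E\,\frac{(K-h)^2}{h}\le C\,\frac{v+\eta^2}{K+\eta}\le C\eta\min\{1,q^2/K\}\le C\eta q^{2\gamma}K^{-\gamma},
\]
where $K^{0}:=1$. Integrating over $(x,y)$ gives $\E\chi(h)\le Cq^{2+2\gamma}/n\le Cn^{-\alpha}$. Some realization of $\hat K$ therefore serves as $h_0$. \qed

\subsection{Proof of Proposition~\ref{prop:lines}}\label{app:lines}

All constants in this proof are absolute. We apply Lemma~\ref{lem:pack} in successive rounds. Each round uses a new coordinate of a product set, which keeps the remaining points independent along that coordinate.

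\paragraph{The point set.}
Let $c_0=1/800$ and $\theta=1-c_0/2$. Let $J$ be the least integer with $\theta^J\le1/k$, so that $J\le C\log k$. For $j\in[J]$, put
\[
k_j=\max\{2,\lceil k/j^3\rceil\}\le k,\qquad p_j=\theta^j/2 .
\]
Let $G_j$ be the set given by Lemma~\ref{lem:pack} for $(k_j,p_j)$, and let $U=G_1\times\dots\times G_J\subset\R^{2J}$. Then $M=|U|\ge|G_1|\ge2^k$ and
\[
\log M\le C\sum_{j\le J}jk_j\le C(k+J^2)\le Ck .
\]
A \emph{$j$-fiber} is a copy of $G_j$ obtained by fixing the other coordinates. A $k_j$-point section of a $j$-fiber is the intersection of $U$ with a line of $\R^{2J}$. A generic linear map $\R^{2J}\to\R^2$ is injective on $U$ and creates no new collinear triples. We identify $U$ with its image under such a map. The sets just described are then sections of $U$ in the plane.

\paragraph{The expected number of sections.}
Let $F$ be $p$-random, for any $p\in[0,1]$. In round $j=1,\dots,J$, remove from the remaining part of each $j$-fiber a maximum family of disjoint $k_j$-point sections. Choose it by a deterministic rule that is the same for all $j$-fibers. After round $J$, cover the remaining points by singletons.

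Whether $u=(u_1,\dots,u_J)$ remains before round $j$ is a function of the restriction of $F$ to
\[
G_1\times\dots\times G_{j-1}\times\{(u_j,\dots,u_J)\},
\]
and this function depends only on $(u_1,\dots,u_{j-1})$. For distinct points of a $j$-fiber, these sets are disjoint. The remaining part of a $j$-fiber is therefore $p'$-random, for some $p'$ that depends on the fiber.

After round $j$, the expected density of the remaining points in this fiber is at most $(1-c_0)p'+c_0p_j$. This follows from Lemma~\ref{lem:pack} if $p'\ge p_j$, and it is trivial otherwise. Let $\bar p_j$ be the expected density in $U$ after round $j$. Then $\bar p_0\le1$ and $\bar p_j\le(1-c_0)\bar p_{j-1}+c_0p_j$, so $\bar p_j\le\theta^j$ by induction. Consequently,
\[
\E\tau_k(F)\le\sum_{j\le J}\frac{\bar p_{j-1}M}{k_j}+\bar p_JM
\le\frac Mk\Big(1+\sum_{j\ge1}j^3\theta^{j-1}\Big)\le\frac{CM}k .
\]

\paragraph{Concentration.}
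Adding a point to $F$ increases $\tau_k$ by at most $1$. Removing a point increases it by at most $k$, since the affected section can be split into singletons. McDiarmid's inequality gives
\[
\PP\big(\tau_k(F)>(C+1)M/k\big)\le e^{-2M/k^4}.
\]
A uniform subset of size $r$ is an $(r/M)$-random subset conditioned on having size $r$. This event has probability at least $1/(M+1)$, because $r$ is a mode of the binomial law. Every exchangeable law is a mixture of such uniform laws, and the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}

\paragraph{Part (a).}
Regard $\eta$ as the coefficient of one more rectangle, $\X\times\Y$. Let $D=\min\{m,\lfloor d/2\rfloor-1\}$ if $d\ge4$, and let $D=1$ otherwise. Then $\lfloor m/D\rfloor D^2\ge m\min\{m,d\}/10$. After adding empty rectangles, we can index the terms by $(\beta,i,j)\in[\lfloor m/D\rfloor]\times[D]\times[D]$.

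Index the image points by $(\beta,i)$ and the text points by $(\beta',j)$. Give such a pair the exponent
\[
-\Lambda(\beta-\beta')^2+\log\big(c_{\beta ij}\one_{\X_{\beta ij}}(x)+1/\Lambda\big)+\log\big(\one_{\Y_{\beta'ij}}(y)+1/\Lambda\big).
\]
The first term needs one bilinear coordinate. The second is the inner product of a vector in $\R^D$ determined by $(x,\beta,i)$ with the $j$-th basis vector. The third has the same form with the two sides exchanged. So the exponent has the form in \eqref{eq:G} with $r=2D+1$. When $D=1$, the logarithms can be absorbed into $\lambda$ and $\lambda'$, and $r=1$ suffices. In both cases $r\le d-1$. As $\Lambda\to\infty$, the sum of the exponentials tends uniformly to $\eta+h_0$. Lemma~\ref{lem:sphere} completes the proof.

\paragraph{Part (b): arranging the rectangles.}
Let $U$ be the set from Proposition~\ref{prop:lines}. Put $\Omega=[D]\times U$ and $T=\lfloor C_1M/k\rfloor$. Split the rectangles into blocks of $|\Omega|^2$ rectangles with a common coefficient, completing the blocks with empty rectangles. The number of blocks is
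\[
n_b\le n/(DM)^2+n_w .
\]
Let $c_\beta$ be the coefficient of block $\beta\in[n_b]$. Index the rectangles of this block by $\Omega\times\Omega$ through a uniformly random bijection, and call them $\X_{\beta ee'}\times\Y_{\beta ee'}$. For $e,e'\in\Omega$ and $j,j'\in[D]$, define
\[
F_{\beta e'j}(x)=\{u\in U:x\in\X_{\beta,(j,u),e'}\},\qquad
F'_{\beta ej'}(y)=\{u'\in U:y\in\Y_{\beta,e,(j',u')}\}.
\]
For fixed $x$ and $y$, each of these sets is exchangeable.

Call $x$ \emph{good} if $\tau_k(F_{\beta e'j}(x))\le T$ for all $\beta,e',j$, and define good $y$ in the same way. Each side involves $n_bD^2M\le mD$ sets. By Proposition~\ref{prop:lines} and Fubini's theorem, we can fix the bijections so that the marginal probabilities of the bad $x$ and the bad $y$ sum to at most $2mD(M+1)e^{-2M/k^4}$.

For good $x$, choose nonconstant affine functions $\ell^x_{\beta e'jt}:\R^2\to\R$, $t\in[T]$, whose zero sets in $U$ partition $F_{\beta e'j}(x)$. Some of these zero sets may be empty. For bad $x$, choose all the functions to have no zeros in $U$. Make these choices depend only on the collection of sets $\X_i$ that contain $x$. Define $\ell^y_{\beta ej't'}$ in the same way from $F'_{\beta ej'}(y)$.

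\paragraph{Part (b): the point sets.}
Index the image points by $(\beta,e',t)$ and the text points by $(\beta',e,t')$, where $e=(j,u)$ and $e'=(j',u')$. For such a pair, put
\[
Q=(\beta-\beta')^2+\ell^x_{\beta e'jt}(u)^2+\ell^y_{\beta'ej't'}(u')^2\ge0 .
\]
The middle term is an inner product in $\R^{6D}$. On the image side, list the coefficients of the $D$ quadratic polynomials $(\ell^x_{\beta e'1t})^2,\dots,(\ell^x_{\beta e'Dt})^2$. On the text side, put the six monomials of degree at most two in $u$ into the $j$-th slot, and put zeros elsewhere. The last term is treated symmetrically. Hence $\log c_\beta-\Lambda Q$ has the form of the exponent in \eqref{eq:G}, with $r=12D+1\le d-1$.

Since $Q$ takes finitely many values, $\sum c_\beta e^{-\Lambda Q}$ converges uniformly, as $\Lambda\to\infty$, to
\[
\sum_{\beta}\sum_{e,e'}c_\beta\Big(\sum_{t}\one\big[\ell^x_{\beta e'jt}(u)=0\big]\Big)\Big(\sum_{t'}\one\big[\ell^y_{\beta ej't'}(u')=0\big]\Big).
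\]
If $x$ and $y$ are both good, the two inner sums equal $\one_{\X_{\beta ee'}}(x)$ and $\one_{\Y_{\beta ee'}}(y)$. The limit is then $h_0(x,y)$. Otherwise the limit is zero.

Finally, add one point on each side with block number $0$, an arbitrary element of $\Omega$, and identically zero affine functions, and set $c_0=\eta$. These two points have $Q=0$ with each other and $Q\ge1$ with all other points, so they add $\eta$ to the limit. The number of points on each side is
\[
n_bDMT+1\le C_1\Big(\frac n{Dk}+n_wDM^2\Big)+1\le m .
\]
Lemma~\ref{lem:sphere} shows that the limit belongs to $\overline\KK_{m,d}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

A constant similarity has excess loss $I(X;Y)\le2\log(1+L)$. In both parts, we may therefore assume that $m$ exceeds any fixed constant.

For (a), apply Proposition~\ref{prop:rect} with $n=\lfloor cm\min\{m,d\}\rfloor$ and $c$ small. Proposition~\ref{prop:real}(a) gives $\eta+h_0\in\overline\KK_{m,d}$, and Lemma~\ref{lem:chi} gives the bound.

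For (b), put
\[
D=\Big\lfloor\frac{d-2}{12}\Big\rfloor\ge\frac d{28},\qquad
k=\Big\lfloor\frac{\kappa\log_2m}{4C_1}\Big\rfloor,\qquad
n=\lfloor cmDk\rfloor .
\]
The size $M$ in Proposition~\ref{prop:lines} then satisfies $m^{\kappa/(4C_1)}/2\le M\le m^{\kappa/4}$. Take $\eta$ and $h_0$ from Proposition~\ref{prop:rect}. The sum $h_0$ has at most $Cn$ terms, and
\[
n_wDM^2\le Cm^{1-\kappa/2}\log m .
\]
So Proposition~\ref{prop:real}(b) applies when $c$ is small and $m$ is large. Let $h$ be the function it provides. We have $\eta\le h\le C$, and hence $(K-h)^2/h\le C/\eta$ everywhere. By Lemma~\ref{lem:chi},
\[
\Ex_{m,d}(P)\le\chi(h)\le Cn^{-\alpha}+\frac C\eta\,mD(M+1)e^{-2M/k^4}.
\]
The last term decays faster than every power of $m$, and $n$ has order $md\log m\le m^2\log m$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Warren's theorem in the following form \citep{warren,gj}. If $Q\ge W$, then $Q$ real polynomials of degree at most $2$ in $W$ variables realize at most $(16eQ/W)^W$ sign vectors in $\{-,0,+\}^Q$. In particular, they realize at most $(16eQ)^W$ sign vectors for all $Q,W\ge1$.

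\paragraph{A family of distributions.}
Let $C_2$ be a large constant, and let $n$ be the least power of two with $n\ge C_2md\log(2md)$. Put $q=n^{-1/s}$ and
\[
(\epsilon,\theta)=\begin{cases}(q,\ q^{2\gamma}/6)&\text{if }\gamma<1,\\(1,\ 1/6)&\text{if }\gamma=1,\end{cases}
\qquad\lambda=\frac{q^2}{4\epsilon^2}\le\frac14 .
\]
In both cases, $\theta\epsilon^2\lambda^2=q^{2+2\gamma}/96$.

The latent space consists of $2n$ points $z_{i,\pm}$, $i\in[n]$, each of mass $1/(6n)$, and two points $z_X,z_Y$, each of mass $1/3$. The points $z_{i,\pm}$ are at mutual distance $q$, and all other distances are $1$. Three balls cover this space when $r\ge q$, and $2n+2\le4r^{-s}$ balls cover it when $r<q$. So Assumption~\ref{as:dim} holds.

Let $\TT\subset\{\pm1\}^n$ consist of the rows of an $n\times n$ Hadamard matrix and their negatives. Under the uniform law on $\TT$, the coordinate functions are centered and orthonormal. Let $\X=[n]\cup\{*\}$, with mass $\theta$ spread uniformly over $[n]$. Let $\Y=\TT\cup\{*\}$, with mass $1/6$ spread uniformly over $\TT$. Given a sign matrix $\xi\in\{\pm1\}^{n\times n}$ with rows $\xi_x$, define for $x\in[n]$ and $y\in\TT$
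\begin{align*}
a^x(z_{i,\pm})&=\epsilon\pm q\xi_{x,i}/2,&a^x(z_X)&=3-\epsilon,&a^x(z_Y)&=0,\\
b^y(z_{i,\pm})&=\epsilon\pm qy_i/2,&b^y(z_X)&=0,&b^y(z_Y)&=3-\epsilon.
\end{align*}
These functions take values in $[0,3]$, are $3$-Lipschitz, and have integral $1$. With $\avg$ denoting the uniform average over $[n]$ or $\TT$, put
\[
a^*=\frac{1-\theta\avg_xa^x}{1-\theta},\qquad b^*=\frac{1-\frac16\avg_yb^y}{5/6}.
\]
Both are at least $1/2$, are $3$-Lipschitz, and have integral $1$. The conditional laws $p(x|z)=p(x)a^x(z)$ and $p(y|z)=p(y)b^y(z)$ therefore define a law $P_\xi$ that satisfies Assumption~\ref{as:lip}.

We have $K\ge1/2$ if $x=*$ or $y=*$. On $[n]\times\TT$,
\[
K(x,y)=\frac{\epsilon^2}3\,r_\xi(x,y),\qquad
r_\xi(x,y):=1+\frac\lambda n\ip{\xi_x,y}\in\Big[\frac34,\frac54\Big].
\]
If $\gamma<1$, this gives $\E_\otimes K^{-\gamma}\le2+\theta(4/q^2)^\gamma\le4$. If $\gamma=1$, it gives $K\ge1/4$. Thus $P_\xi\in\mathcal P_{s,\gamma}$.

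\paragraph{From the loss to a squared error.}
Let $h\in\GG_{m,d}$, and put $g(x,y)=h(x,y)/\avg_{y'}h(x,y')$ on $[n]\times\TT$. This function again has the form \eqref{eq:G}. For $x\in[n]$, we have $p(\TT|x)=\epsilon^2/18$. Conditioned on $\TT$, the laws $p(\cdot|x)$ and $p_h(\cdot|x)$ have densities $r_\xi(x,\cdot)$ and $g(x,\cdot)$ with respect to the uniform law.

Let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $[n]\times\TT$, and let $\bar g=\min\{g,2\}$. By \eqref{eq:excess}, the chain rule for KL divergence, and the Hellinger lower bound on KL divergence,
\begin{equation}\label{eq:l2}
\Ex(h)\ge\frac{\theta\epsilon^2}{36}\big\|\sqrt{r_\xi}-\sqrt g\big\|^2\ge\frac{\theta\epsilon^2}{288}\|r_\xi-\bar g\|^2 .
\end{equation}
The last step uses $r_\xi\le2$ and $(\sqrt{r_\xi}+\sqrt{\bar g})^2\le8$.

\paragraph{Counting the models.}
Let $\delta=\lambda/(8m^2\sqrt n)$. Clip each of the $m^2$ exponentials in $g$ at $2$ and round it down to a multiple of $\delta$. Add the results and clip the sum at $2$. The resulting function $\tilde g$ satisfies $|\tilde g-\bar g|\le\lambda/(8\sqrt n)$.

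The function $\tilde g$ is determined by the signs of
\[
\lambda_i(x)+\lambda'_j(y)+\ip{u_i(x),v_j(y)}-\log(t\delta),
\]
where $x\in[n]$, $y\in\TT$, $i,j\in[m]$, and $t\le2/\delta$ is a positive integer. These are $Q\le4n^2m^2/\delta$ quadratic polynomials in $W=3nm(d+1)$ variables. Since $m\le n$ and $1/\lambda\le4n^{2/s}$, we have $\log(16eQ)\le C\log n$. By Warren's theorem, the number of possible functions $\tilde g$ is at most
\[
\exp(Cnmd\log n)<e^{n^2/3},
\]
provided that $C_2$ is large.

\paragraph{Decoding the sign matrix.}
Suppose that $\|r_\xi-\bar g\|\le\lambda/(8\sqrt n)$. Then $\|r_\xi-\tilde g\|\le\lambda/(4\sqrt n)$. Put $\hat\xi_x=(n/\lambda)\avg_y[\tilde g(x,y)\,y]$. The same formula with $r_\xi$ in place of $\tilde g$ returns $\xi_x$. Bessel's inequality therefore gives
\[
\sum_{x,i}(\xi_{x,i}-\hat\xi_{x,i})^2\le\frac{n^3}{\lambda^2}\|r_\xi-\tilde g\|^2\le\frac{n^2}{16}.
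\]
So $\xi$ differs in at most $n^2/16$ entries from the sign matrix of $\hat\xi$, which depends only on $\tilde g$. By Hoeffding's inequality, a Hamming ball of this radius contains a fraction at most $e^{-2(7/16)^2n^2}\le e^{-n^2/3}$ of all sign matrices.

There are fewer than $e^{n^2/3}$ such balls, so some $\xi$ lies in none of them. For this $\xi$, every $h\in\GG_{m,d}$ has $\|r_\xi-\bar g\|>\lambda/(8\sqrt n)$. By \eqref{eq:l2},
\[
\Ex(h)\ge c\,\frac{\theta\epsilon^2\lambda^2}{n}\ge c\,\frac{q^{2+2\gamma}}n=c\,n^{-\alpha}\ge c\,(md\log(2md))^{-\alpha}.
\]
On a finite set, $\GG_{m,d}$ contains every KME-CLIP model, with or without normalization of the points. This completes the proof. \qed

\end{document}
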